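# Minimax Regret for Model-Free Continuous-Time Reinforcement Learning with General Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) for nonlinear controlled diffusions in any dimension. The volatility may depend on both state and control and may be degenerate. The agent knows no coefficient and has only a class of policies that contains, or approximates, the optimal one. Under a curvature condition on the optimal $q$-function, we determine the minimax order of the regret over $N$ episodes. For an arbitrary finite class $\Pi$ and smoothness of order $k$, it is $N^{\frac{k+1}{2k+1}+o(1)}$, with a dependence on $\Pi$ through $\log|\Pi|$ only and with constants free of the state dimension. For a linear class with $p$ parameters, a computationally efficient algorithm attains $O(p\sqrt{N\log N})$, which is optimal up to the logarithm. In particular, every strongly regular stochastic linear–quadratic problem, of any dimension and possibly indefinite, can be learned model-free with regret $\sqrt N$ up to a logarithmic factor. The algorithms use no critic, and the analysis needs no ellipticity, coverage or Bellman completeness.

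## 1 Introduction

Model-free RL for diffusions learns a control policy from trajectories without estimating the dynamics. Wang, Zariphopoulou and Zhou (2020) and Jia and Zhou (2022, 2023) laid its foundations. A basic question is how much reward must be given up while learning.

Huang, Jia and Zhou (2025) prove a regret bound of order $N^{3/4}$, up to logarithms, for linear–quadratic (LQ) problems with state- and control-dependent volatility, a scalar state and no running control cost. They leave three questions open.

- Can the general LQ problem be treated?
- Is square-root regret attainable, or is a worse rate intrinsic?
- What can be proved for non-LQ problems with general function approximation?

Huang and Zhou (2026) obtain the same rate with adaptive exploration, and report that multi-dimensional states remain open even in the LQ case.

Faster rates are known for model-based methods when the control does not enter the volatility. Basei et al. (2022) and Szpruch, Treetanthiploet and Zhang (2024) treat linear dynamics. Blanchet, Hao and Xu (2026) obtain logarithmic regret for a linearly parameterized drift and a constant covariance when greedy policies explore by themselves.

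The model-free theory for nonlinear diffusions is less complete. Tang and Zhou (2024) derive sublinear regret for $q$-learning under stability assumptions on the stochastic approximation. Mou (2026) proves off-policy estimation bounds for elliptic, uncontrolled volatility. Hernandez et al. (2026) prove convergence of parameterized policy gradients, up to critic and regression errors, under ellipticity. Ma et al. (2026) assume a known volatility and allow it to be controlled only in dimension one.

Two obstacles stand in the way of a general result. First, global guarantees for policy optimization usually compare the state distributions of the current and the optimal policy (Bhandari and Russo, 2024). With degenerate noise, these distributions can be mutually singular. Second, without a critic the variance of a policy gradient estimate explodes as the time step shrinks (Munos, 2006). Resampling the exploration noise less often reduces the variance, but the estimate then misses the fast fluctuations of the policy along the state path.

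**Main Contributions.** We answer the three questions above for problems whose optimal $q$-function has quadratic curvature in the control (Assumption 2.2).

1. For any finite policy class $\Pi$, with dynamics and policies smooth of order $k$, we prove a regret bound of order $N^{\frac{k+1}{2k+1}+\gamma}(l\log|\Pi|)^{\frac{k}{2k+1}}$ for every $\gamma>0$, where $l$ is the control dimension (Theorem 4.4). The exponents $\frac23,\frac35,\frac47,\dots$ decrease to $\frac12$. The key step is an inequality showing that slowly resampled noise loses only a small *fraction* of the gradient signal, up to a high-order remainder.
2. For linear classes with $p$ Lipschitz features, we prove the bound $O(p\sqrt{N\log N})$ with no further smoothness (Theorem 4.5). This gives square-root regret, up to logarithms, for the general LQ problem (Corollary 4.6).
3. We prove matching lower bounds (Theorems 5.1 and 5.2). The square root is unavoidable already for two-dimensional LQ problems without control cost. For general classes of finite smoothness, a rate strictly worse than the square root is intrinsic.

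To our knowledge, these are the first minimax regret rates for model-free learning of nonlinear diffusions with controlled volatility.

Several of our tools have known origins. The likelihood-ratio gradient is due to Williams (1992), and piecewise constant exploration noise is used by Szpruch et al. (2024). Our updates adapt the Prod algorithm (Cesa-Bianchi, Mansour and Stoltz, 2007) and the online Newton step (Hazan, Agarwal and Kale, 2007); see Lattimore and György (2023) for a bandit version of the latter. Exponentially weighted norms are standard for stochastic differential equations. Correcting late decisions first is the principle behind Bagnell et al. (2003) and the finite-horizon result of Bhandari and Russo (2024). Curvature conditions close to ours appear in Duan and Wainwright (2024) and Blanchet et al. (2026). Theorem 5.1 follows the pattern of Shamir (2013) and Simchowitz and Foster (2020).

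Section 2 sets up the problem and Section 3 gives the algorithms. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Classical Stochastic Control

The action set $U$ is either $\mathbb R^l$ or an open ball $\{|u|<\bar u\}$. The state $x_t\in\mathbb R^d$ starts at a fixed $x_0$ and follows
$$
dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t,\qquad 0\le t\le T, \tag{2.1}
$$
where $W$ is an $m$-dimensional Brownian motion. Admissible controls are progressively measurable, $U$-valued and square integrable. The return and its mean are
$$
G=\int_0^T r(t,x_t,u_t)\,dt+h(x_T),\qquad J(u)=\mathbb E[G].
$$
Matrices carry the Frobenius norm unless marked otherwise. For a policy $\pi(t,x)$ we write $\|\pi\|_{\rm Lip}=\sup_t\big(|\pi(t,0)|+\operatorname{Lip}\pi(t,\cdot)\big)$. Fix constants $L\ge1\ge\delta>0$.

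**Assumption 2.1.** The coefficients are measurable, $|x_0|+|b(t,0,0)|+|\sigma(t,0,0)|\le L$, and
$$
|b(t,x,u)-b(t,x',u')|+|\sigma(t,x,u)-\sigma(t,x',u')|\le L(|x-x'|+|u-u'|).
$$
The rewards $r,h$ are continuous in $(x,u)$ and grow at most quadratically, uniformly in $t$.

If the HJB equation has a classical solution $V$ of at most quadratic growth, the optimal $q$-function of Jia and Zhou (2023) is
$$
q=\partial_tV+b\cdot\partial_xV+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2V)+r\le0 .
$$
With $J^*=V(0,x_0)$, Itô's formula gives, for every admissible $u$,
$$
J(u)=J^*+\mathbb E\int_0^Tq(t,x_t,u_t)\,dt. \tag{2.2}
$$
We use $V$ only through this identity.

**Assumption 2.2.** Identity (2.2) holds for a constant $J^*$ and a measurable function $q\le0$ that is differentiable in $u$. There is a $U$-valued policy $\pi^*$ with $\|\pi^*\|_{\rm Lip}\le L$ and $q(t,x,\pi^*(t,x))=0$. For all $t,x,x'$ and $u,u'\in U$,

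- (a) $\partial_uq(t,x,u)\cdot(\pi^*(t,x)-u)\ge\delta|u-\pi^*(t,x)|^2$;
- (b) $|\partial_uq(t,x,u)-\partial_uq(t,x,u')|\le L|u-u'|$;
- (c) $\big|\sqrt{-q(t,x,u)}-\sqrt{-q(t,x',u)}\big|\le L|x-x'|$.

Thus $\pi^*$ is optimal and $J^*$ is the optimal value. Throughout, $e_t=u_t-\pi^*(t,x_t)$ is the action error. Since $\partial_uq$ vanishes at $\pi^*$, condition (b) gives $|\partial_uq|\le L|e|$ and $-q\le\frac L2|e|^2$. Hence
$$
J^*-J(u)\le\frac L2\,\mathbb E\int_0^T|e_t|^2dt. \tag{2.3}
$$
No concavity in the state is required. Here are three examples.

*General LQ problems.* Take constant matrices, of which $Q,R,H$ are symmetric with no sign restriction, and
$$
dx=(Ax+Bu)\,dt+\sum_j(C_jx+D_ju)\,dW^j,\quad r=-\tfrac12\big(x^\top Qx+2u^\top Sx+u^\top Ru\big),\quad h=-\tfrac12x^\top Hx .
$$
Additive noise and linear rewards are included by adjoining a constant coordinate. Put $\mathcal R=R+\sum_jD_j^\top PD_j$ and $\mathcal S=S+B^\top P+\sum_jD_j^\top PC_j$. The problem is *strongly regular* if
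$$
\dot P+PA+A^\top P+\sum_jC_j^\top PC_j+Q-\mathcal S^\top\mathcal R^{-1}\mathcal S=0,\qquad P(T)=H, \tag{2.4}
$$
has a solution on $[0,T]$ with $\mathcal R(t)\succ0$. Sun, Li and Yong (2016) relate this notion to uniform convexity of the cost. In this case
$$
\pi^*(t,x)=K(t)x,\qquad K=-\mathcal R^{-1}\mathcal S,\qquad q=-\tfrac12(u-Kx)^\top\mathcal R\,(u-Kx),
$$
so Assumption 2.2 holds with $U=\mathbb R^l$. The problem of Huang, Jia and Zhou (2025) with $H>0$ is the case $d=1$, $R=0$, $S=0$.

*Nonlinear control-affine problems.* Let $b=b_0(t,x)+B(t,x)u$, $\sigma=\sigma(t,x)$ and $r=r_0(t,x)-\frac12|u|^2$. A classical solution $V$ gives $\pi^*=B^\top\partial_xV$ and $q=-\frac12|u-\pi^*|^2$. Assumption 2.2 then asks only that $\pi^*$ be Lipschitz and $U$-valued.

*Nonlinear problems with controlled volatility.* Suppose $q$ has a bounded Hessian in $(x,u)$, $\partial_u^2q\preceq-\delta I$, and its maximum over $u$ is attained in $U$. Then (a) and (b) are immediate. The gradient $\partial_xq$ vanishes at $u=\pi^*(t,x)$, so $|\partial_xq|$ is bounded by a multiple of $|u-\pi^*|$, and hence of $\sqrt{-q}$. This gives (c).

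### 2.2 The RL Problem

The agent plays $N$ episodes, driven by independent Brownian motions, without knowing $b,\sigma,r$ or $h$. It observes the state on a uniform grid of mesh $\Delta$ and holds its action constant between grid points. Let $\tau(t)$ be the last grid point not exceeding $t$. After episode $n$ the agent observes the return $G_n$. Its regret is
$$
\operatorname{Reg}(N)=\sum_{n=1}^N\big(J^*-\mathbb E[G_n]\big).
$$
This compares the executed controls with the continuous-time optimum, so it includes the costs of exploration and discretization.

Fix $\rho\ge1$. A *feedback* is a measurable $U$-valued function $\alpha(t,x_\cdot)$ of time and the past state path. We call it *regular* if
$$
|\alpha(t,0)|\le3\rho,\qquad|\alpha(t,x_\cdot)-\alpha(t,x'_\cdot)|\le3\rho\sup_{s\le t}|x_s-x_s'| .
$$
Under a regular feedback, (2.1) has a unique strong solution. The Burkholder–Davis–Gundy and Grönwall inequalities give, for every $j\ge2$,
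$$
\mathbb E\sup_t|x_t|^j\le c_j,\qquad\mathbb E|x_t-x_s|^j\le c_j|t-s|^{j/2},\qquad\mathbb E|G|^j\le c_j. \tag{2.5}
$$
The first two bounds depend only on $j,L,T,\rho$.

We write $c$ for constants that may change from line to line. They depend only on $L,\delta,T,\rho$, on the moment bounds for $G$ in (2.5), and on any further parameters named in a statement. They do not otherwise depend on $d,l,m,N,\Delta$ or the size of the policy class.

## 3 Two Continuous-Time RL Algorithms

### 3.1 Function Parameterization

Only the policy is parameterized. Every candidate policy satisfies $\|\pi\|_{\rm Lip}\le\rho$. If $U$ is a ball, we also require $|\pi|\le\bar u-2$, which leaves room for exploration.

A *general class* is any finite set $\Pi$ of such policies. An infinite family, such as neural networks with bounded weights and smooth activations, is replaced by a finite net. Then $\log|\Pi|$ is of the order of the number of weights times $\log N$.

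For general classes we use the parabolic scale of smoothness. A function $g(t,z)$ is *$k$-smooth with constant $L$* if:

- the derivatives $\partial_t^i\partial_z^jg$ with $2i+j\le k$ are continuous and bounded in operator norm by $L(1+|z|)^L$;
- those with $2i+j=k-1$ are $\frac12$-Hölder in $t$ with the same bound.

By the product and chain rules, bounded multilinear products and compositions in $z$ preserve $k$-smoothness, with constants free of the dimensions.

A *linear class* consists of the policies $\pi_\theta=\Phi(t,x)\theta$ for $\theta\in\Theta$. Here $\Phi(t,x)\in\mathbb R^{l\times p}$, and $\Theta\ni0$ is closed and convex. We scale the features so that $\|\pi_\theta\|_{\rm Lip}\le|\theta|$ for all $\theta\in\mathbb R^p$, and so that $|\Phi|_{\rm op}\le1$ if $U$ is a ball.

### 3.2 Exploration and Time Weights

Every noise vector $\xi$ below has independent coordinates with density $\nu(z)\propto\exp(-1/(1-z^2))$ on $(-1,1)$. The score $\mathsf s(z)=-\nu'(z)/\nu(z)=2z/(1-z^2)^2$ is applied coordinatewise. It has mean zero and finite moments of all orders.

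Both algorithms weight time $t$ by approximately $\exp(\beta(t-T))$, where
$$
\beta\ge\beta_0:=1600\,L^4\rho^2c_\rho/\delta^2,\qquad c_\rho:=64(T+4)L^2\rho^2 .
$$

Unweighted gradient ascent can get stuck even when the class contains $\pi^*$. Take $dx=u\,dt$, $x_0=0$, $T=2$, $r=-u^2/2$ and $h=0$. Let $\pi_\theta=\theta$ for $t<1$ and $\pi_\theta=3\theta(x-1)$ for $t\ge1$. Then $\theta=0$ is optimal, and
$$
J(\pi_\theta)=-\tfrac12\theta^2-\tfrac34\theta(\theta-1)^2\big(\exp(6\theta)-1\big).
$$
This is larger at $\theta=1$ than at $\theta=\frac12$ and $\theta=2$, so there is a suboptimal local maximum between those two points.

### 3.3 An Algorithm for General Classes

Fix $\gamma\in(0,1)$, and suppose $|\Pi|\ge3$ and $l\log|\Pi|\le N$. Set
$$
M=\Big\lceil\Big(\frac N{l\log|\Pi|}\Big)^{\frac1{2k+1}}\Big\rceil,\qquad\Gamma=\lceil N^{\gamma/4}\rceil,\qquad v=M^{-k/2},\qquad\eta=\frac{v^2}{lM\Gamma^4}.
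$$
Divide $[0,T]$ into $M\Gamma$ equal cells $[t_j,t_{j+1})$, and let $\lfloor t\rfloor$ be the left end of the cell containing $t$. The observation grid is any uniform refinement of these cells. Put $w_t=\exp(\beta(\lfloor t\rfloor-T))$.

**Algorithm 1.** Let $\mu_1$ be uniform on $\Pi$. For $n=1,\dots,N$:

1. Set $\pi_n=\sum_\pi\mu_n(\pi)\pi$. Draw an independent noise vector $\xi_j\in\mathbb R^l$ for each cell.
2. On cell $j$, apply $u_t=\pi_n(\tau(t),x_{\tau(t)})+v\xi_j/\sqrt l$. Observe $G_n$.
3. For each $\pi\in\Pi$ compute
$$
Z_n(\pi)=\frac{\sqrt l\,G_n}{v}\sum_jw_{t_j}\,\mathsf s(\xi_j)\cdot(\pi-\pi_n)(t_j,x_{t_j}).
$$
4. If $\eta\max_\pi|Z_n(\pi)|\le\frac12$, set $\mu_{n+1}(\pi)=\mu_n(\pi)(1+\eta Z_n(\pi))$. Otherwise set $\mu_{n+1}=\mu_n$.

Since $\sum_\pi\mu_n(\pi)Z_n(\pi)=0$, each $\mu_n$ is a probability vector.

### 3.4 An Algorithm for Linear Classes

Here we perturb the parameter, and we explore more in directions that have had little effect on past actions. Put $w_t=\exp(\beta(\tau(t)-T))$ and $\eta=\sqrt{\log N/N}$, and fix $\kappa>0$. Write $\Phi_t=\Phi(\tau(t),x_{\tau(t)})$ and $|\theta|_\Lambda^2=\theta^\top\Lambda\theta$.

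**Algorithm 2.** Let $\theta_1=0$ and $\Lambda_1=pI$. For each round $n\le N/2$:

1. Play one episode with $u_t=\Phi_t\theta_n$. Record its return $G_n^0$ and $\Sigma_n=\int_0^Tw_t\Phi_t^\top\Phi_t\,dt$.
2. Draw a noise vector $\xi_n\in\mathbb R^p$ and put $\zeta_n=\Lambda_n^{-1/2}\xi_n$. Play one episode with $u_t=\Phi_t(\theta_n+w_t\zeta_n)$ and record its return $G_n^1$.
3. Set $g_n=(G_n^1-G_n^0)\,\Lambda_n^{1/2}\mathsf s(\xi_n)$ and $\Lambda_{n+1}=\Lambda_n+\eta\kappa\Sigma_n$.
4. Let $\theta_{n+1}$ be the projection of $\theta_n+\eta\Lambda_{n+1}^{-1}g_n$ onto $\Theta$ in the norm $|\cdot|_{\Lambda_{n+1}}$.

If $N$ is odd, the last episode uses $u=0$. Note that $|\zeta_n|\le1$. Each round needs only matrix operations and one convex projection.

## 4 Regret Analysis

Assumptions 2.1 and 2.2 are in force, and $\beta\ge\beta_0$.

### 4.1 Three Estimates

Let $w$ be a deterministic weight with
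$$
\tfrac12\exp(\beta(t-T))\le w_t\le\exp(\beta(t-T)), \tag{4.1}
$$
and write $\|y\|^2=\mathbb E\int_0^Tw_t|y_t|^2dt$. The following lemmas are proved in the appendix.

**Lemma 4.1.** *Let $\alpha$ and $\alpha+w\psi$ be regular feedbacks, with states $x$ and $x'$ driven by the same Brownian motion. With $\psi$ evaluated along $x$,*
$$
\mathbb E\int_0^Tw_t^{-1}\sup_{s\le t}|x'_s-x_s|^2dt\le\Big(\frac{\delta}{20L^2\rho}\Big)^2\|\psi\|^2 .
$$

The next lemma says that a direction $\psi$ close to $-e$ receives a positive expected score. Both sides refer to the trajectory actually played, which is why no coverage assumption is needed.

**Lemma 4.2.** *Let $\xi=(\xi_j)$ be finitely many independent noise vectors and $t_0<t_1<\cdots$ fixed times. Let $\alpha_\xi$ be a feedback, affine in $\xi$, in which $\xi_j$ affects no action before $t_j$. Let $a_j$ be a Lipschitz function of $x_{t_j}$. Suppose that for all small $\lambda\ge0$ and all $\xi$ in the support, $\alpha_\xi+\lambda w\psi$ is regular and equals $\alpha_{\xi+\lambda a}$. Then, under $\alpha_\xi$,*
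$$
\mathbb E\Big[G\sum_ja_j\cdot\mathsf s(\xi_j)\Big]\ge\frac\delta2\|e\|^2-\frac{4L^2}\delta\|e+\psi\|^2 .
$$

Freezing a function of a diffusion on the cells produces a squared error of the order of the cell length, however smooth the function is. The third lemma shows that this error is nevertheless small relative to the size of the function along the path.

**Lemma 4.3.** *Let $b,\sigma$, a policy $\pi$ and a function $f$ be $k$-smooth with constant $2L$, and let $\|\pi\|_{\rm Lip}\le\rho$. Let $\bar x$ solve (2.1) with $u_t=\pi(t,\bar x_t)$, and put $F_t=f(t,\bar x_t)$. For any positive integers $M,\Gamma$ and the partition into $M\Gamma$ equal cells,*
$$
\mathbb E\int_0^T|F_t-F_{\lfloor t\rfloor}|^2dt\le\frac c\Gamma\,\mathbb E\int_0^T|F_t|^2dt+cM^{-k},
$$
*where $c$ may depend on $k$.*

### 4.2 Regret Bound for General Classes

**Theorem 4.4.** *Let $k\ge1$. Suppose $b$, $\sigma$ and all members of $\Pi$ are $k$-smooth with constant $L$. Suppose some $\pi^\circ\in\Pi$ satisfies $|\pi^\circ(t,x)-\pi^*(t,x)|\le\varepsilon(1+|x|)^L$ for all $t,x$. Then Algorithm 1 satisfies*
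$$
\operatorname{Reg}(N)\le c\,N^{\frac{k+1}{2k+1}+\gamma}\,(l\log|\Pi|)^{\frac k{2k+1}}+cN(\varepsilon^2+\Delta),
$$
*where $c$ may depend on $k,\beta,\gamma$.*

*Proof.* By (2.3) and (2.5), each episode has regret at most $c$. We may therefore assume that $N$, and hence $\Gamma$, exceeds any fixed constant. In particular (4.1) holds, and $\|\cdot\|$ is equivalent to the unweighted norm.

Fix $n$ and condition on the earlier episodes. Let $x$ be the state in episode $n$. Let $\bar x$ be the state under the noiseless control $\pi_n(t,\bar x_t)$, with the same Brownian motion. Put
$$
f=\pi^\circ-\pi_n,\quad F_t=f(t,\bar x_t),\quad\psi_t=f(\lfloor t\rfloor,x_{\lfloor t\rfloor}),\quad\mathcal D_n=\|F\|^2,\quad\chi=v^2+\Delta+\varepsilon^2 .
$$

*Step 1: comparison with the noiseless path.* We have
$$
|u_t-\pi_n(t,\bar x_t)|\le\rho|x_{\tau(t)}-\bar x_{\tau(t)}|+|\pi_n(\tau(t),\bar x_{\tau(t)})-\pi_n(t,\bar x_t)|+v .
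$$
The middle term has second moment at most $c\Delta$. Grönwall's inequality gives $\mathbb E\sup_t|x_t-\bar x_t|^2\le c\chi$. Since
$$
e_t+F_t=[u_t-\pi_n(t,\bar x_t)]+[\pi^\circ(t,\bar x_t)-\pi^*(t,x_t)],
$$
we obtain $\|e+F\|^2\le c\chi$. Likewise $\|\psi-F_{\lfloor\cdot\rfloor}\|^2\le c\chi$. Lemma 4.3 and $M^{-k}=v^2$ now yield
$$
\tfrac12\mathcal D_n-c\chi\le\|e\|^2\le2\mathcal D_n+c\chi,\qquad\|e+\psi\|^2\le\frac c\Gamma\mathcal D_n+c\chi,\qquad\|\psi\|^2\le c(\mathcal D_n+\chi). \tag{4.2}
$$

*Step 2: the mean.* Adding $\lambda w\psi$ to the feedback shifts $\xi_j$ by $\lambda a_j$, where $a_j=\sqrt l\,w_{t_j}f(t_j,x_{t_j})/v$. The new feedback is regular for small $\lambda$. Write $Z_n=Z_n(\pi^\circ)$. By Lemma 4.2 and (4.2),
$$
\mathbb E[Z_n]\ge\Big(\frac\delta4-\frac c\Gamma\Big)\mathcal D_n-c\chi. \tag{4.3}
$$

*Step 3: the second moment.* The sum $\sum_jw_{t_j}\mathsf s(\xi_j)\cdot\psi_{t_j}$ has martingale increments, so its second moment is at most $cM\Gamma\|\psi\|^2$. Hence
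$$
\eta\,\mathbb E\big[Z_n^2\mathbf 1_{\{|G_n|\le\Gamma\}}\big]\le\eta\,\frac{l\Gamma^2}{v^2}\,cM\Gamma\|\psi\|^2\le\frac c\Gamma(\mathcal D_n+\chi). \tag{4.4}
$$
For the tails, note that $\eta\max_\pi|Z_n(\pi)|\le\Xi/\Gamma^3$, where
$$
\Xi=2\rho\,|G_n|\,\big(1+\sup_t|x_t|\big)\cdot\frac1{M\Gamma}\sum_j\frac{|\mathsf s(\xi_j)|}{\sqrt l}.
$$
Every moment of $\Xi$ is bounded by a constant. Let $E_n$ be the event that the weights are updated, and let $B_n=E_n^c\cup\{|G_n|>\Gamma\}$. By Markov's inequality, $\mathbb P(B_n)$ decays faster than every power of $\Gamma$, hence of $N$. Since $1/\eta\le cN^3$, the Cauchy–Schwarz inequality gives $\mathbb E[(|Z_n|+Z_n^2)\mathbf 1_{B_n}]\le c/N$. Together with (4.3) and (4.4), this shows that for large $\Gamma$,
$$
\mathbb E\big[(Z_n-\eta Z_n^2)\mathbf 1_{E_n}\big]\ge\frac\delta8\mathcal D_n-c\chi-\frac cN. \tag{4.5}
$$

*Step 4: summation.* We have $\mu_{N+1}(\pi^\circ)\le1$, and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. Therefore
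$$
\sum_n(Z_n-\eta Z_n^2)\mathbf 1_{E_n}\le\frac{\log|\Pi|}\eta .
$$
Take expectations and apply (4.5), then (2.3) and (4.2):
$$
\operatorname{Reg}(N)\le c\sum_n\mathbb E[\mathcal D_n]+cN\chi\le c\,\Gamma^4M^{k+1}\,l\log|\Pi|+cNM^{-k}+cN(\varepsilon^2+\Delta).
$$
Substituting the values of $M$ and $\Gamma$ completes the proof. ∎

### 4.3 Regret Bound for Linear Classes and for LQ Problems

**Theorem 4.5.** *Let $N\ge2$, $\beta\Delta\le\log2$ and $\kappa\le\delta/4$. Suppose some $\theta^\circ\in\Theta$ satisfies $|\pi_{\theta^\circ}(\tau(t),x)-\pi^*(t,x)|\le\varepsilon(1+|x|)^L$ for all $t,x$. Then Algorithm 2 satisfies*
$$
\operatorname{Reg}(N)\le c\exp(\beta T)\Big[\big(|\theta^\circ|^2+\kappa^{-1}\big)\,p\sqrt{N\log N}+N(\varepsilon^2+\Delta)\Big].
$$
*For a fixed control problem, $c\le\exp(c'\rho^{c'})$ with $c'$ independent of $\rho$.*

*Proof.* By (2.5), along any regular feedback the process $\Phi_t\theta^\circ-\pi^*(t,x_t)$ has $\|\cdot\|$-norm at most $\bar\varepsilon$, where $\bar\varepsilon^2=c(\varepsilon^2+\Delta)$. Let $\mathbb E_n$ denote expectation given the earlier rounds. Put
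$$
\vartheta_n=\theta^\circ-\theta_n,\qquad\bar\Sigma_n=\mathbb E_n[\Sigma_n],\qquad|\cdot|_n=|\cdot|_{\bar\Sigma_n},\qquad\iota_n=\operatorname{tr}(\Lambda_n^{-1}\bar\Sigma_n).
$$
Then $\mathbb E_n|\zeta_n|_n^2\le\iota_n$.

*Step 1: one round.* Condition also on $\xi_n$, and let $\Phi'$ denote the features along the second episode. The norms below involve only the marginal law of each episode, so we may drive both with the same Brownian motion. The policies $\pi_{\zeta_n}$ and $\pi_{\vartheta_n}$ are $2\rho$-Lipschitz. Lemma 4.1 with $\psi=\Phi\zeta_n$ therefore gives
$$
\big|\,\|\Phi'y\|-|y|_n\big|\le|\zeta_n|_n\qquad\text{for }y\in\{\zeta_n,\vartheta_n\}.
$$
In the second episode, $e+\Phi'\vartheta_n=w\Phi'\zeta_n+(\Phi'\theta^\circ-\pi^*)$. Hence
$$
\|e+\Phi'\vartheta_n\|\le2|\zeta_n|_n+\bar\varepsilon,\qquad\big|\,\|e\|-|\vartheta_n|_n\big|\le3|\zeta_n|_n+\bar\varepsilon. \tag{4.6}
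$$
In the first episode, $\|e\|\le|\vartheta_n|_n+\bar\varepsilon$. By (2.3) and (4.1), the regret of the round, given the earlier rounds, is at most
$$
c\exp(\beta T)\big(|\vartheta_n|_n^2+\iota_n+\bar\varepsilon^2\big). \tag{4.7}
$$

Apply Lemma 4.2 with the single noise vector $\xi_n$, the shift $a=\Lambda_n^{1/2}\vartheta_n$ and $\psi=\Phi'\vartheta_n$. The return $G_n^0$ is independent of $\xi_n$ and does not affect the mean of $g_n$. By (4.6),
$$
\mathbb E_n[g_n\cdot\vartheta_n]\ge\frac\delta4|\vartheta_n|_n^2-c(\iota_n+\bar\varepsilon^2). \tag{4.8}
$$

*Step 2: telescoping.* The projection is nonexpansive, so
$$
|\vartheta_{n+1}|^2_{\Lambda_{n+1}}\le|\vartheta_n|^2_{\Lambda_n}+\eta\kappa|\vartheta_n|^2_{\Sigma_n}-2\eta\,g_n\cdot\vartheta_n+\eta^2g_n^\top\Lambda_{n+1}^{-1}g_n .
$$
The last quadratic form is at most $(G^1_n-G^0_n)^2|\mathsf s(\xi_n)|^2$. Its mean is at most $cp$, because (2.5) holds conditionally on $\xi_n$. Use (4.8) and $\kappa\le\delta/4$, and sum over $n$:
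$$
\frac\delta4\sum_n\mathbb E|\vartheta_n|_n^2\le\frac{p|\theta^\circ|^2}\eta+c\,\eta pN+c\sum_n\mathbb E[\iota_n]+cN\bar\varepsilon^2. \tag{4.9}
$$

*Step 3: the cost of exploration.* Let $z_n=\eta\kappa\operatorname{tr}(\Lambda_n^{-1}\Sigma_n)$. Since $\Lambda_n\succeq pI$, we have $z_n\le\eta\kappa|\Sigma_n|_{\rm op}\le\eta\kappa T(1+\sup_t|x_t|)^2$. Thus $\mathbb E[z_n^2]\le c\eta^2\kappa^2$. Moreover,
$$
\log\det\Lambda_{n+1}-\log\det\Lambda_n\ge\log(1+z_n)\ge z_n-z_n^2 .
$$
By Jensen's inequality, the expected total increase of $\log\det\Lambda_n$ is at most $p\log(1+cN)$. Therefore
$$
\sum_n\mathbb E[\iota_n]\le\frac{p\log(1+cN)}{\eta\kappa}+c\eta N .
$$
Inserting this into (4.9) and (4.7) proves the regret bound. Each constant above is polynomial in $\rho$ and in finitely many of the bounds (2.5). By Grönwall's inequality, those bounds are at most exponential in a power of $\rho$. ∎

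For LQ problems, every tuning parameter can be chosen from $N$ and $T$ alone. Let $\mathsf T_i$ be the Chebyshev polynomials. For $N\ge16$ set
$$
\rho=1\vee\log\log\log N,\quad\beta=\rho^5,\quad\kappa=1/\rho,\quad\Delta=T/\lceil\sqrt N\rceil,\quad I_N=\lceil\rho\log N\rceil,
$$
$$
\pi_\theta(t,x)=\sum_{i=0}^{I_N-1}\frac{\mathsf T_i(2t/T-1)}{i+2}\,\theta^{(i)}x,\qquad\theta^{(i)}\in\mathbb R^{l\times d},\qquad\Theta=\{|\theta|\le\rho\}.
$$

**Corollary 4.6.** *For every strongly regular LQ problem and every initial state, Algorithm 2 with these choices has*
$$
\operatorname{Reg}(N)\le\sqrt N\,(\log N)^{3/2+o(1)}\qquad\text{as }N\to\infty .
$$

*Proof.* The features are correctly scaled because $\sum_i(i+2)^{-2}<1$. The vector field of (2.4) is analytic where $\mathcal R\succ0$, so $K$ is analytic in a complex neighborhood of $[0,T]$. Its Chebyshev coefficients $K_i$ therefore decay geometrically.

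Take $\theta^\circ=((i+2)K_i)_{i<I_N}$. Then $|\theta^\circ|$ is bounded in $N$, and $\varepsilon=O(N^{-1/2})$. For large $N$ we have $\theta^\circ\in\Theta$, $\kappa\le\delta/4$ and $\beta\Delta\le\log2$. Also $\beta\ge\beta_0$, since $\beta_0$ is a fixed multiple of $\rho^4$. Apply Theorem 4.5 with $p=dlI_N$, and note that $\exp(c'\rho^{c'}+T\rho^5)=(\log N)^{o(1)}$. ∎

## 5 Lower Bounds

In this section an algorithm may be model-based, may use any time grid, and may observe the entire state path and reward stream. We take $T=1$.

### 5.1 The Square Root Is Necessary

For $B\in\mathbb R^l$ with $|B|\le1$, consider
$$
dy_t=B\cdot u_t\,dt+u_t\cdot dW_t+dW^0_t,\qquad y_0=1,\qquad G=-\tfrac12y_1^2, \tag{5.1}
$$
where $(W^0,W)$ is an $(l+1)$-dimensional Brownian motion. With the state $(y,1)$, this is a two-dimensional LQ problem without running cost. Direct substitution in the HJB equation gives
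$$
\pi^*=-By,\qquad q=-\tfrac12\exp\big(-|B|^2(1-t)\big)\,|u+By|^2. \tag{5.2}
$$
So the assumptions hold with universal constants.

**Theorem 5.1.** *There are universal constants $c_1,c_2\in(0,1]$ with the following property. Let $N\ge l^2$ and $\mu=c_1N^{-1/4}$. Every algorithm has $\operatorname{Reg}(N)\ge c_2\,l\sqrt N$ in problem (5.1) for some $B\in\{\pm\mu\}^l$.*

The optimal policies lie in a linear class with $p=l$ and $|\theta^\circ|\le1$. Thus Theorem 4.5 is optimal in both $p$ and $N$, up to $\sqrt{\log N}$.

*Proof.* Note that $|B|^2=l\mu^2\le1$. With $e=u+By$,
$$
dy=(B\cdot e-|B|^2y)\,dt+(e-By)\cdot dW+dW^0 .
$$
Hence there is a universal $c_0\ge1$ such that, in each episode and for all $s\le1$,
$$
\mathbb E\sup_{t\le1}y_t^2\le c_0\Big(1+\mathbb E\int_0^1|e|^2dt\Big),\qquad\mathbb E\sup_{t\le s}|y_t-1|^2\le c_0\Big(s+\mathbb E\int_0^1|e|^2dt\Big).
$$
Take $s=1/(128c_0)$. With sums over all episodes, put
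$$
Y=\sum\int_0^1y^2dt,\qquad X_{B,i}=\sum\int_0^1(u_i+B_iy)^2dt .
$$
Suppose, for a contradiction, that
$$
\sum_i\mathbb E_B[X_{B,i}]\le s\,l\mu^2N/32\qquad\text{for every }B. \tag{5.3}
$$
Then $\mathbb E_B[Y]\le2c_0N$. The expected fraction of episodes in which $y$ falls below $\frac12$ before time $s$ is at most $8c_0s=\frac1{16}$. By Markov's inequality, $\mathbb P_B(Y\ge sN/8)\ge\frac78$.

Let $B'$ be $B$ with coordinate $i$ flipped. We claim that
$$
\mathbb E_B[X_{B,i}]+\mathbb E_{B'}[X_{B',i}]\ge\tfrac3{32}s\mu^2N. \tag{5.4}
$$
We may assume $\mathbb E_B[X_{B,i}]\le\mu^2N$. All observations are functions of $W$, of $W^0+\int B\cdot u\,dt$ and of the agent's own randomness. Girsanov's theorem gives
$$
\operatorname{KL}(\mathbb P_B\|\mathbb P_{B'})\le2\mu^2\,\mathbb E_B\sum\int_0^1u_i^2\,dt\le(4+8c_0)\mu^4N\le\tfrac1{32}
$$
for small $c_1$. By Pinsker's inequality, the total variation distance is at most $\frac18$.

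Since $X_{B,i}+X_{B',i}\ge2\mu^2Y$, it follows that
$$
\mathbb P_B\big(X_{B,i}\ge s\mu^2N/8\big)+\mathbb P_{B'}\big(X_{B',i}\ge s\mu^2N/8\big)\ge\tfrac34 .
$$
This proves (5.4). Averaging (5.4) over $B$ and summing over $i$ contradicts (5.3). By (5.2), the regret under $B$ is at least $\frac16\sum_i\mathbb E_B[X_{B,i}]$, and the theorem follows. ∎

### 5.2 The Exponent $\frac{k+1}{2k+1}$ Is Necessary

**Theorem 5.2.** *Fix $k\ge1$. For every $N$ there are a dimension $d$, a class $\Pi$ with $|\Pi|\le9N$, and a family of problems with $l=1$ and $\pi^*\in\Pi$, with the following properties. The hypotheses of Theorem 4.4 and the bounds (2.5) hold with constants independent of $N$. Every algorithm has*
$$
\operatorname{Reg}(N)\ge c(k)\,N^{\frac{k+1}{2k+1}}
$$
*on some member of the family, where $c(k)>0$ depends only on $k$.*

*Proof. Step 1: construction.* Let $M$ be the least power of two with $M\ge8$ and $M^{2k+1}\ge64N$. Take a Hadamard matrix $(\epsilon_{ij})$ of order $M$ and a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$. Put $\pi_0=0$ and
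$$
\pi_i(t)=M^{-k/2}\sum_{j=1}^M\epsilon_{ij}\,\varphi(Mt-j+1),\qquad1\le i\le M .
$$
Let $\Pi=\{\pi_0,\dots,\pi_M\}$. These functions are $k$-smooth uniformly in $M$. For $i\ge1$ they are orthogonal in $L^2(0,1)$, with squared norm $a^2=M^{-k}\int\varphi^2$.

For $0\le i\le M$ and a unit vector $\omega\in\mathbb R^d$, take $U=(-3,3)$, $x_0=0$ and
$$
dx_t=d^{-1/2}\big(\omega\,\pi_i(t)u_t\,dt+dW_t\big),\qquad r=-\tfrac12u^2,\qquad h(x)=\sqrt d\;\omega\cdot x .
$$
Then $|\sigma|=1$ and $G=\int_0^1(\pi_iu-\frac12u^2)\,dt+\omega\cdot W_1$. Hence $\pi^*=\pi_i$ and $q=-\frac12(u-\pi_i)^2$, and all constants are uniform in $N,d,i,\omega$.

Let $\mathbb P_i$ be the law of the agent's data in problem $i$ when $\omega$ is uniform on the sphere. Write $u^n$ and $X^n=\sqrt d\,x^n$ for the control and the rescaled state in episode $n$, and put $m_{n,i}=\int_0^1\pi_iu^n\,dt$.

*Step 2: the state paths reveal almost nothing.* We show that as $d\to\infty$ with $N$ fixed, uniformly over algorithms,
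$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac12\,\mathbb E_0\sum_nm_{n,i}^2+o(1). \tag{5.5}
$$
Put $Z=\sum_n\int_0^1\pi_iu^n\,dX^n$ and $\mathcal A=\sum_n\int_0^1(\pi_iu^n)^2dt\le9N$. Given $\omega$, the likelihood ratio is $\exp(\omega\cdot Z-\mathcal A/2)$.

In problem $0$, the $X^n$ are Brownian motions independent of $\omega$. The terminal rewards reveal exactly the projection $\omega_\parallel$ of $\omega$ onto the span of $X_1^1,\dots,X_1^N$. Given the data, $\omega_\perp=\omega-\omega_\parallel$ is uniform on a centered sphere in the orthogonal complement. In particular $\mathbb E_0[\omega_\parallel\cdot Z]=\mathbb E_0[\omega\cdot Z]=0$. Therefore
$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0\Big[\tfrac12\mathcal A-\log\mathbb E_0\big[\exp(\omega_\perp\cdot Z)\,\big|\,\text{data}\big]\Big]. \tag{5.6}
$$

By Itô's product rule, each of
$$
|Z|^2/d-\mathcal A,\qquad Z\cdot X_1^n/d-m_{n,i},\qquad X^n_1\cdot X^{n'}_1/d-\mathbf 1_{\{n=n'\}}
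$$
is a stochastic integral with variance $O(1/d)$, uniformly over algorithms. So the component $Z_\perp$ of $Z$ in the orthogonal complement satisfies $|Z_\perp|^2/d=\mathcal A-\sum_nm_{n,i}^2+o_{\mathbb P}(1)$. Also $\mathbb E_0|\omega_\parallel|^2=N/d$.

The moment generating function of the uniform law on the unit sphere of $\mathbb R^{d-N}$, at a vector of length $\lambda\sqrt d$, tends to $\exp(\lambda^2/2)$ locally uniformly in $\lambda$. The integrand in (5.6) therefore equals $\frac12\sum_nm_{n,i}^2+o_{\mathbb P}(1)$. By Jensen's inequality it is also at most $9N/2$. This proves (5.5). Fix $d$ so that the $o(1)$ term is at most $1/128$.

*Step 3: testing.* If $\mathbb E_0\sum_n\int(u^n)^2dt\ge Na^2$, the regret in problem $0$ is at least $Na^2/2$ for some $\omega$. Otherwise Bessel's inequality gives an $i\ge1$ with
$$
\mathbb E_0\sum_nm_{n,i}^2\le Na^4/M\le1/64 .
$$
By Markov's inequality, the event $E=\{\sum_nm_{n,i}^2\le Na^4/4\}$ has $\mathbb P_0(E)\ge1-4/M\ge\frac12$. By (5.5) and Pinsker's inequality, $\mathbb P_i(E)\ge\frac38$. On $E$,
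$$
\sum_n\int_0^1(u^n-\pi_i)^2dt\ge a^2\sum_n\big(1-m_{n,i}/a^2\big)^2\ge Na^2/4 .
$$
So the regret in problem $i$ is at least $\frac3{64}Na^2$ for some $\omega$. Finally, $Na^2$ is of order $N^{(k+1)/(2k+1)}$. ∎

## 6 Conclusions

Under a curvature condition on the optimal $q$-function, a class containing the optimal policy is enough to learn a nonlinear diffusion at the minimax rate, even with controlled and degenerate volatility. The rate is the square root for linear classes, including the general LQ problem. For arbitrary classes of smoothness $k$, the best exponent that holds uniformly in the state dimension is $\frac{k+1}{2k+1}$.

The results have several limitations.

- Assumption 2.2 excludes bang-bang controls, active control constraints and singular LQ problems. The last group includes the scalar problem of Huang, Jia and Zhou (2025) with $H=0$.
- The constants are exponential in $T$ and in powers of $L$, $\rho$ and $1/\delta$. We make no claim about practical performance.
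- Algorithm 1 takes time proportional to $|\Pi|$. An efficient version for neural networks is open.
- Theorem 5.2 uses a state dimension that grows with $N$. The best exponent in a fixed low dimension may be smaller.

## Appendix A: Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 4.1

Let $u,u'$ be the two controls. Put $y_t=\sup_{s\le t}|x_s'-x_s|$ and $Y_t=\mathbb E[y_t^2]$. Since $\alpha+w\psi$ is regular,
$$
|u'_t-u_t-w_t\psi_t|\le3\rho\,y_t. \tag{A.1}
$$
So the drifts, and likewise the volatilities, differ by at most $L(4\rho y_t+w_t|\psi_t|)$. The Cauchy–Schwarz and Doob inequalities give
$$
Y_t\le c_\rho\int_0^t\big(Y_s+w_s^2\,\mathbb E|\psi_s|^2\big)ds .
$$
Multiply by $\exp(\beta(T-t))$, integrate over $t$, and use (4.1). The finite quantity $\mathcal I=\int_0^T\exp(\beta(T-t))Y_t\,dt$ then satisfies $\mathcal I\le(c_\rho/\beta)(\mathcal I+\|\psi\|^2)$. As $\beta\ge2c_\rho$,
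$$
\int_0^Tw_t^{-1}Y_t\,dt\le2\mathcal I\le\frac{4c_\rho}\beta\|\psi\|^2 .
$$
The claim follows from $\beta\ge\beta_0$. ∎

### A.2 Proof of Lemma 4.2

Let $G^\lambda$ be the return under $\alpha_\xi+\lambda w\psi$, and put $\mathcal J(\lambda)=\mathbb E[G^\lambda]$. We identify the right derivative $\mathcal J'(0)$ and then bound it from below.

*The derivative.* Put $z=\xi+\lambda a$. Given $W$, the trajectory and the return are functions of $z$ that do not depend on $\lambda$, and $a_j$ depends only on $(z_i)_{i<j}$. Writing $\nu$ also for the product density, the conditional density of $z$ is $p_\lambda(z)=\prod_j\nu(z_j-\lambda a_j)$. It satisfies
$$
\partial_\lambda p_\lambda(z)=p_\lambda(z)\sum_ja_j\cdot\mathsf s(z_j-\lambda a_j).
$$
Let $Z^\lambda=G^\lambda\sum_ja_j\cdot\mathsf s(\xi_j)$, with $a_j$ evaluated along the perturbed trajectory. By (2.5), $Z^\lambda$ is bounded in $L^2$ for small $\lambda$. Fubini's theorem gives
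$$
\mathcal J(\lambda)-\mathcal J(0)=\int_0^\lambda\mathbb E[Z^{\lambda'}]\,d\lambda' .
$$
As $\lambda\downarrow0$, the states and controls converge uniformly in probability, by Grönwall's inequality. By continuity of $r$ and $h$, $Z^\lambda\to Z^0$ in probability. Hence $\mathcal J'(0)=\mathbb E[Z^0]$, which is the left side of the lemma.

*The lower bound.* Let $(x,u)$ and $(x',u')$ be the unperturbed and perturbed pairs, and let $y_t$ be as in A.1. We suppress $t$. By Assumption 2.2(b) and (A.1), with $\lambda\psi$ in place of $\psi$,
$$
q(x,u')-q(x,u)\ge\lambda w\,\partial_uq(x,u)\cdot\psi-3L\rho|e|y-\tfrac L2|u'-u|^2 .
$$
By Assumption 2.2(c) and $\sqrt{-q(x,u')}\le L(|e|+|u'-u|)$,
$$
q(x',u')-q(x,u')\ge-2L^2\big(|e|+|u'-u|\big)y-L^2y^2 .
$$
Lemma 4.1, applied conditionally on $\xi$, gives
$$
\mathbb E\int_0^T|e|\,y\,dt\le\frac{\lambda\delta}{20L^2\rho}\|e\|\,\|\psi\|,\qquad\mathbb E\int_0^T\big(y^2+|u'-u|^2\big)dt\le c\lambda^2\|\psi\|^2 .
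$$
Add the two inequalities for $q$, noting that the total coefficient of $|e|y$ is at most $5L^2\rho$. By (2.2),
$$
\mathcal J'(0)\ge\mathbb E\int_0^Tw\,\partial_uq(x,u)\cdot\psi\,dt-\frac\delta4\|e\|\,\|\psi\| .
$$
Assumption 2.2(a) gives $\partial_uq\cdot\psi\ge\delta|e|^2-L|e||e+\psi|$. Since $\|\psi\|\le\|e\|+\|e+\psi\|$,
$$
\mathcal J'(0)\ge\frac{3\delta}4\|e\|^2-2L\|e\|\,\|e+\psi\|\ge\frac\delta2\|e\|^2-\frac{4L^2}\delta\|e+\psi\|^2 .\qquad∎
$$

### A.3 Proof of Lemma 4.3

Group the cells into $M$ windows of length $\ell=T/M$, and fix one window $[a,a+\ell]$. A *Wiener polynomial of degree $j$* is a process of the form
$$
\mathcal P_t=\sum_{i=0}^j\int_{a<s_1<\dots<s_i<t}\mathcal K_i(s_1,\dots,s_i,t)\,dW_{s_1}\cdots dW_{s_i}.
$$
Here each $\mathcal K_i$ is a tensor-valued polynomial of degree at most $j$, whose coefficients are square integrable and known at time $a$. The term $i=0$ is $\mathcal K_0(t)$.

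*Step 1: expansion.* This is an Itô–Taylor expansion (Kloeden and Platen, 1992). We claim that for $0\le j\le k$ and every $j$-smooth $g$ with values in a Euclidean space, there is a Wiener polynomial $\mathcal P$ of degree $j$ with
$$
\sup_{a\le t\le a+\ell}\mathbb E|g(t,\bar x_t)-\mathcal P_t|^2\le c\,\ell^j. \tag{A.2}
$$
For $j=0$ take $\mathcal P=0$. For $j=1$ take $\mathcal P=g(a,\bar x_a)$. Both cases follow from (2.5).

For $j\ge2$, let $\bar b,\bar\sigma$ be the closed-loop coefficients, which are $k$-smooth. Itô's formula gives $dg(t,\bar x_t)=g^0\,dt+g^1\,dW_t$, where
$$
g^0=\partial_tg+\partial_xg\,\bar b+\tfrac12\sum_i\partial_x^2g[\bar\sigma_i,\bar\sigma_i],\qquad g^1=\partial_xg\,\bar\sigma,
$$
and $\bar\sigma_i$ are the columns of $\bar\sigma$. The function $g^0$ is $(j-2)$-smooth and $g^1$ is $(j-1)$-smooth. Their constants are free of the dimensions because $\bar\sigma$ is measured in the Frobenius norm.

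Let $\mathcal P^0,\mathcal P^1$ be their Wiener polynomials, given by induction, and set
$$
\mathcal P_t=g(a,\bar x_a)+\int_a^t\mathcal P^0_s\,ds+\int_a^t\mathcal P^1_s\,dW_s .
$$
By the stochastic Fubini theorem, this is a Wiener polynomial of degree $j$. Its mean-square error is at most $c\ell^2\cdot\ell^{j-2}+c\ell\cdot\ell^{j-1}$. This proves (A.2).

*Step 2: increments of Wiener polynomials.* Every Wiener polynomial of degree $k$ satisfies, for $s\le t$ in the window,
$$
\mathbb E|\mathcal P_t-\mathcal P_s|^2\le\frac{c\,(t-s)}{\ell^2}\int_a^{a+\ell}\mathbb E|\mathcal P_{t'}|^2dt', \tag{A.3}
$$
with $c$ depending only on $k$. By Brownian scaling it suffices to take $a=0$ and $\ell=1$. Let $\mathcal N$ be the expected sum of squares of all coefficients of all the $\mathcal K_i$. Iterated integrals of different orders are orthogonal, so the Itô isometry gives $\mathbb E|\mathcal P_t-\mathcal P_s|^2\le c(t-s)\mathcal N$. It also gives
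$$
\int_0^1\mathbb E|\mathcal P_t|^2dt=\sum_i\mathbb E\int_{0<s_1<\dots<s_i<t<1}|\mathcal K_i|^2\,ds_1\cdots ds_i\,dt\ge\mathcal N/c .
$$
The last inequality is the equivalence of norms on scalar polynomials of degree at most $k$ in at most $k+1$ variables. It is applied to each tensor entry separately, so no dimension enters. This proves (A.3).

*Step 3: conclusion.* Apply (A.2) to $f$ with $j=k$. Then apply (A.3) with $s=\lfloor t\rfloor$, for which $t-s\le\ell/\Gamma$:
$$
\int_a^{a+\ell}\mathbb E|F_t-F_{\lfloor t\rfloor}|^2dt\le\frac c\Gamma\int_a^{a+\ell}\mathbb E|\mathcal P_t|^2dt+c\ell^{k+1}\le\frac c\Gamma\int_a^{a+\ell}\mathbb E|F_t|^2dt+c\ell^{k+1}.
$$
Summing over the $M$ windows proves the lemma. ∎
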